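\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pen}{\mathcal{P}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Was}{\mathcal{W}_2}
\newcommand{\di}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\supp}{supp}

\title{Dimension-free derivative approximation by shallow neural networks on convex domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of derivatives from noisy $L^2$ data by Tikhonov regularization with shallow ReLU$^k$ networks. We ask which penalties give error bounds that are uniform over all isotropic convex domains of all dimensions. For the gradient, we determine the optimal H\"older exponent for the three common network (semi)norms. With the extended Barron norm it is $1/3$ for $k=1$ and $1/2$ for every $k\ge2$. The variation norm has the same exponents for $k\le 2$, and the Radon-BV seminorm for $k=1$. For larger $k$ these two penalties, like every Sobolev norm $H^k$, allow no uniform convergence, whichever algorithm is used. In the positive cases, all derivatives up to order $k$ converge at dimension-free H\"older rates. The upper bounds rest on an interpolation inequality for sums of ridge functions under log-concave measures, which we prove by optimal transport and stochastic localization.
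\end{abstract}

\section{Introduction}\label{se_intro}

The subject of this paper is numerical differentiation on a bounded convex domain $\Omega\subset\R^d$ of large dimension. The derivatives of an unknown function $f$ are to be approximated by those of a two-layer network
\begin{equation}\label{eq:network}
 g(x)=\frac1n\sum_{i=1}^n a_i\sigma_k(w_i\cdot x+b_i),\qquad \sigma_k(z)=(\max\{0,z\})^k,
\end{equation}
where $k\geq1$ is an integer. The only available information is a measurement $f^\delta$ with
\begin{equation}\label{eq:noise}
 \|f-f^\delta\|_{L^2(\Omega)}\le\delta .
\end{equation}
Since the problem is ill-posed, one minimizes a Tikhonov functional
\begin{equation}\label{eq:tik}
 \mathcal J_\lambda(g)=\|g-f^\delta\|_{L^2(\Omega)}^2+\lambda\,\Pen(g)^2 ,
\end{equation}
in which $\Pen$ is a norm or a seminorm.

The classical penalties are Sobolev (semi)norms; see \cite{HS01}, and \cite{BN03} for networks. The approximation theory initiated in \cite{Barron93} has led to three penalties defined by the network weights. These are the (extended) Barron norm \cite{EMW22,LLMP}, the variation norm \cite{SX23} and the Radon-BV seminorm \cite{PN21}. Li and Lu \cite{LL} compared the three on the cube $(0,1)^d$ and traced the influence of $d$. For the extended Barron penalty they bounded the $H^m$ error by
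\begin{equation}\label{eq:LL}
 \mathcal O\big(d^{\frac m2+c(k,m)}(\delta+n^{-1/2})^{\frac{k-m}{k}}\big),
\end{equation}
where $c(k,m)$ comes from the Sobolev interpolation inequality. They obtained the same power of $\delta$ for the other two penalties. Later work treats spectral Barron spaces \cite{LM} and, again on the cube, Barron norms for general activation functions \cite{LZ}.

A cube is a very special domain, because its coordinates are independent. We therefore ask: \emph{which penalties allow derivatives to be recovered at a rate that depends neither on the dimension nor on the shape of the convex domain, and what is the best such rate?} To our knowledge, no bound of this kind was known for any penalty. Some normalization is needed to exclude thin slabs. We use the isotropic position, which every bounded convex domain takes after an affine change of variables. For the $H^1$ error, Theorem \ref{thm:main} gives the following suprema of the exponents $\vartheta$ for which a uniform bound $C\delta^\vartheta$ is possible.
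\begin{center}
\begin{tabular}{l|ccc}
 penalty & $k=1$ & $k=2$ & $k\ge3$\\ \hline
 extended Barron norm & $1/3$ & $1/2$ & $1/2$\\
 variation norm & $1/3$ & $1/2$ & none\\
 Radon-BV seminorm & $1/3$ & none & none\\
 Sobolev norm $H^k$ & none & none & none
\end{tabular}
\end{center}
Here ``none'' means that the worst-case error of every method stays away from zero as $\delta\to0$. Every exponent below a numerical entry is achieved by the scheme \eqref{eq:tik}.

The last row shows that the upper bounds cannot be obtained by embedding into $H^k$ and interpolating, which is the route to \eqref{eq:LL}. We use instead difference quotients along the generalized geodesics of optimal transport \cite{McCann,AGS}. Their directions are constructed by Eldan's stochastic localization \cite{Eldan13}. Several earlier ideas enter this construction. Bizeul and Klartag \cite{BK} used a lower bound on the covariance process to compare log-concave and Gaussian measures. Klartag and Lehec \cite{KL} bounded transport costs by driving two localization processes with one Brownian motion. Decomposing a measure until a gradient of small Gaussian width is almost constant is an idea of \cite{Eldan18}; see \cite{EM} for decompositions by noisy observations. Our counterexamples use the quadratic polynomial whose small variance on the ball was pointed out by Glazer and Mikulincer \cite{GM22}.

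Section \ref{se_overview} recalls the norms and the geometric tools. Section \ref{se_ridge} proves the key estimate for sums of ridge functions. Section \ref{se_interp} turns it into an interpolation inequality for networks and presents the extremal examples. The error bounds are derived and discussed in Section \ref{se_error}, and Section \ref{se_conclusion} concludes.

\section{Overview of the norms and of the geometric tools}\label{se_overview}

\subsection{Isotropic domains}

We write $|\cdot|$ for the Euclidean norm. A probability measure $\mu$ on $\R^d$ is \emph{isotropic} if it has mean zero and covariance $\Id$. An \emph{isotropic domain} is a bounded open convex set $\Omega$ whose normalized Lebesgue measure $\mu$ is isotropic. All function norms refer to $\mu$. We abbreviate $\|f\|=\|f\|_{L^2(\mu)}$ and set $\|f\|_{H^m}^2=\sum_{|\alpha|\le m}\|\partial^\alpha f\|^2$.

The uniform measure on a convex domain is log-concave, and so are its marginals. Every isotropic log-concave $\mu$, including the standard Gaussian measure, satisfies
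\begin{equation}\label{eq:tail}
 \mu\{x:|w\cdot x|>z\}\le \e^{1-z},\qquad |w|\le1,\quad z\ge0 .
\end{equation}
Moreover, for $|w|=1$ the density of $w\cdot x$ is at most $1$. Both facts can be found in \cite[Section 5]{LV}.

\subsection{Network norms}

For a compactly supported signed measure $\nu$ on $\R^d\times\R$ with total variation $\|\nu\|_{\mathcal M}$, let $f_\nu(x)=\int\sigma_k(w\cdot x+b)\,\di\nu(w,b)$. With $R_\Omega=\sup_{x\in\Omega}|x|$, the three penalties are
\begin{align*}
 \|f\|_{B_1^k}&=\inf\big\{\|\nu\|_{\mathcal M}: f=f_\nu\text{ on }\Omega,\ \supp\nu\subset\{\|w\|_1+|b|\le1\}\big\},\\
 \|f\|_{\PP_k}&=\inf\big\{\|\nu\|_{\mathcal M}: f=f_\nu\text{ on }\Omega,\ \supp\nu\subset\{|w|=1,\ |b|\le R_\Omega\}\big\},\\
 |f|_{\F_{k+1}}&=\inf\big\{\|f-P\|_{\PP_k}: P\text{ a polynomial of degree at most }k\big\}.
\end{align*}
These are the integral forms of the extended Barron norm, the variation norm and the Radon-BV seminorm; see \cite[Section 2]{LL} and \cite{SX23}. The range of biases is the one chosen in \cite{LL}.

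One auxiliary seminorm will cover all positive results. Put
\[
 \Theta_k=\{|w|\le1,\ b\in\R\}\quad(k\le2),\qquad \Theta_k=\{|w|\le1,\ |b|\le1\}\quad(k\ge3),
\]
and $[f]_k=\inf\{\|\nu\|_{\mathcal M}: f-f_\nu\text{ is affine on }\Omega,\ \supp\nu\subset\Theta_k\}$. The definitions give
\begin{equation}\label{eq:compare}
 [f]_k\le\|f\|_{B_1^k}\quad(k\ge1),\qquad [f]_k\le\|f\|_{\PP_k}\quad(k\le2),\qquad [f]_1\le|f|_{\F_2}.
\end{equation}

We shall use Maurey's sampling argument \cite{Barron93}. If $\|\nu\|_{\mathcal M}\le1$ and the elements $h_\theta$ of a separable Hilbert space have norm at most $C$, then $\int h_\theta\,\di\nu(\theta)$ is within $Cn^{-1/2}$ of a sum $\frac1n\sum_{i=1}^n a_ih_{\theta_i}$ with $|a_i|\le1$.

\subsection{Transport and localization}

In this subsection $\mu$ is a compactly supported isotropic log-concave measure on $\R^N$, $N\geq 3$. The first tool is the pointwise form of displacement convexity along generalized geodesics \cite{McCann,AGS}.

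\begin{lemma}\label{lem:transport}
Let $\rho_0,\rho_1$ be probability densities with respect to $\mu$, and let $T_i$ be the Brenier map from $\mu$ to $\rho_i\mu$. For $0<t<1$ put $T_t=(1-t)T_0+tT_1$. Then every Borel function $F\ge0$ satisfies
\[
 \int F(T_t)\,\rho_0(T_0)^{t-1}\rho_1(T_1)^{-t}\,\di\mu\le\int F\,\di\mu .
\]
\end{lemma}
\begin{proof}
Let $p$ be the Lebesgue density of $\mu$. By \cite[Theorem 4.4]{McCann}, on a set $\Gamma$ of full $\mu$-measure the Alexandrov derivatives $\nabla T_i$ are positive definite and $p=\rho_i(T_i)\,p(T_i)\det\nabla T_i$. The log-concavity of $p$ and of the determinant gives
\[
 p(T_t)\det\nabla T_t\ge p\,\rho_0(T_0)^{t-1}\rho_1(T_1)^{-t}\quad\text{on }\Gamma .
\]
The map $T_t$ is the gradient of a convex function whose Hessian is positive definite on $\Gamma$, so it is injective there. The area formula \cite[Section 5.5]{AGS} yields $\int_\Gamma F(T_t)p(T_t)\det\nabla T_t\,\di y\le\int Fp\,\di x$, and the claim follows.
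\end{proof}

The second tool is stochastic localization, for which we follow \cite[Section 2]{BK}. Let $\mu_{r,\theta}$ be the probability measure proportional to $\e^{\theta\cdot x-r|x|^2/2}\mu$, with mean $a_r(\theta)$ and covariance $A_r(\theta)=\nabla a_r(\theta)$. This measure is $r$-strongly log-concave, and hence
\begin{equation}\label{eq:strong}
 0\le A_r(\theta)\le\frac1r\Id,\qquad \Was(\mu_{r,\theta},\mu_{r,\theta'})\le\frac{|\theta-\theta'|}{r}.
\end{equation}
Here $\Was$ is the quadratic Wasserstein distance. The second bound follows from the Talagrand and logarithmic Sobolev inequalities \cite{OV}, since the relative Fisher information of the two measures is $|\theta-\theta'|^2$.

For a standard Brownian motion $W$, the equation
\begin{equation}\label{eq:tilt}
 \theta_r=W_r+\int_0^r a_{r'}(\theta_{r'})\,\di r'
\end{equation}
has a unique pathwise solution, and
\begin{equation}\label{eq:martingale}
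 \EE\,\mu_{r,\theta_r}=\mu,\qquad a_r(\theta_r)=\int_0^rA_{r'}(\theta_{r'})\,\di W_{r'} .
\end{equation}
Finally, there is a universal $c_0>0$ such that, with $s=c_0/\log^2N$,
\begin{equation}\label{eq:cov}
 \Pr\big(A_r(\theta_r)\ge\tfrac12\Id\ \text{ for all }0\le r\le2s\big)\ge1-\tfrac1N .
\end{equation}
This is \cite[Proposition 2.3 and (44)]{BK}, combined with Klartag's logarithmic bound for the Poincar\'e constant \cite{Klartag23}. The recent dimension-free bound for that constant (see \cite{BKL}) is not needed.

\section{Relationship between a ridge sum and its gradient}\label{se_ridge}

In this section $\mu$ is a compactly supported isotropic log-concave measure on $\R^d$, $N\ge3$ is an integer, and $C,c>0$ are universal constants. We consider
\begin{equation}\label{eq:ridge}
 f(x)=\sum_{j=1}^N\phi_j(w_j\cdot x),\qquad |w_j|\le1,\quad \phi_j\in C^1(\R),\quad \sum_{j=1}^N\|\phi_j'\|_\infty\le1 .
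\end{equation}
We assume that there are Borel functions $q_j\ge0$ such that, for all $z,z'$ and $x$,
\begin{equation}\label{eq:D}
 |\phi_j'(z')-\phi_j'(z)|\le q_j(z)|z'-z|,\qquad D(x):=1+\sum_{j=1}^Nq_j(w_j\cdot x)\le N .
\end{equation}
Our aim is to bound $\|\nabla f\|^2$ by $\|f\|\,\|D\|$, up to small losses.

We may and do assume that $d=N$. Indeed, we can project $\mu$ onto the span of the $w_j$ and then add independent coordinates, uniform on $[-\sqrt3,\sqrt3]$, without changing any of the three norms. The gradient of $f$ takes values in the symmetric set $K=\{\sum_jc_jw_j:|c_j|\le\|\phi_j'\|_\infty\}$. For a standard Gaussian vector $Z$ we have
\begin{equation}\label{eq:width}
 \sup_{v\in K}|v|\le1,\qquad \EE\sup_{v\in K}v\cdot Z\le1 .
\end{equation}
We denote the density of $\tau Z$ by $\gamma_\tau$. For a random vector $v$ independent of $Z$, let
\[
 \mmse(v,\tau)=\EE\big|v-\EE[v\mid v+\tau Z]\big|^2 .
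\]
We shall apply this quantity to the gradient at a random point, multiplied by a random sign. It is small for very small $\tau$, and it is comparable to the squared gradient for large $\tau$. The proof shows that it can grow only slowly in between when $\|f\|$ is small.

\subsection{Construction of the directions}

We first perturb $\mu$ in the direction of a random vector $v$. Both the correlation with $v$ and the transport cost are governed by a single number $\bar M$.

\begin{lemma}\label{lem:coupling}
Let $v$ be a random vector in $K$, let $\tau>0$, and let $s$ be as in \eqref{eq:cov}. There are a number $\bar M\ge\mmse(v,\tau)$ and positive probability densities $\kappa_v$ with respect to $\mu$, measurable in $v$, such that $\EE\kappa_v=1$ and
\begin{enumerate}[label=\textup{(\alph*)}]
 \item $\displaystyle \EE\int v\cdot y\,\kappa_v(y)\,\di\mu(y)\ge\frac{\sqrt s}{2\tau}\Big(\bar M-\frac4N\Big)$;
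 \item $\displaystyle \EE\,\Was^2(\kappa_v\mu,\mu)\le\frac{\bar M}{s\tau^2}$;
 \item $\displaystyle \EE\int\kappa_v^2\,\di\mu\le\e^{1/\tau}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $B$ be a Brownian motion independent of $v$ and put $\zeta=1/(\tau\sqrt s)$. For $0\le r\le2s$ define
\[
 O_r=B_r+\zeta(r-s)_+v,\qquad \hat v_r=\EE[v\mid O_{r'},\,r'\le r],\qquad
 W_r=B_r+\zeta\int_s^{\max\{r,s\}}(v-\hat v_{r'})\,\di r' .
\]
By the innovation theorem \cite[Chapter 7]{LS}, $W$ is a Brownian motion in the filtration of $O$. Set
\[
 \bar M=\frac1s\int_s^{2s}\EE|v-\hat v_r|^2\,\di r .
\]
The statistic $V=(O_{2s}-O_s)/(\zeta s)$ is sufficient for $v$ and has the form $v+\tau Z$. Thus the integrand is nonincreasing and equals $\mmse(v,\tau)$ at $r=2s$, so that $\bar M\ge\mmse(v,\tau)$.

Let $\theta$ solve \eqref{eq:tilt} and let $F_O$ be the density of $\mu_{2s,\theta_{2s}}$ with respect to $\mu$. It is determined by the path $O$. Define $\kappa_v=\EE[F_O\mid v]$. By \eqref{eq:martingale}, $\EE\kappa_v=\EE F_O=1$.

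(a) The left-hand side equals $\EE[v\cdot a_{2s}(\theta_{2s})]$. Writing $A_r=A_r(\theta_r)$, we obtain from \eqref{eq:martingale}
\[
 a_{2s}(\theta_{2s})=\int_0^{2s}A_r\,\di B_r+\zeta\int_s^{2s}A_r(v-\hat v_r)\,\di r .
\]
The first integral has mean zero given $v$. Since $A_r$ and $\hat v_r$ are determined by $O$ up to time $r$, we also have $\EE[\hat v_r\cdot A_r(v-\hat v_r)]=0$. Using \eqref{eq:cov} and $|v-\hat v_r|\le2$, we conclude that
\[
 \EE[v\cdot a_{2s}(\theta_{2s})]=\zeta\int_s^{2s}\EE\big[(v-\hat v_r)\cdot A_r(v-\hat v_r)\big]\,\di r\ge\frac{\zeta s}2\Big(\bar M-\frac4N\Big).
\]

(b) Let $\tilde\theta$ solve \eqref{eq:tilt} with $B$ in place of $W$. It is independent of $v$, so $\EE[\mu_{2s,\tilde\theta_{2s}}\mid v]=\mu$. The distance $\Delta_r=|\theta_r-\tilde\theta_r|$ vanishes for $r\le s$. For almost every $r>s$, \eqref{eq:strong} gives $\Delta_r'\le\Delta_r/r+\zeta|v-\hat v_r|$, and therefore $(\Delta_r/r)'\le\zeta|v-\hat v_r|/s$. Hence
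\[
 \Was(\mu_{2s,\theta_{2s}},\mu_{2s,\tilde\theta_{2s}})\le\frac{\Delta_{2s}}{2s}\le\frac\zeta s\int_s^{2s}|v-\hat v_r|\,\di r .
\]
The joint convexity of $\Was^2$ and the Cauchy--Schwarz inequality yield $\EE\,\Was^2(\kappa_v\mu,\mu)\le\zeta^2\bar M$.

(c) Let $p_V$ be the density of $V$, and let $\EE_O$ denote integration against the unconditional law of $O$. Relative to that law, the law of $O$ given $v$ has density $L_v=\gamma_\tau(V-v)/p_V(V)$. Since $\EE_OF_O=1$, the Cauchy--Schwarz inequality gives
\[
 \kappa_v^2=(\EE_O[L_vF_O])^2\le\EE_O[L_v^2F_O].
\]
We integrate against $\mu$ and average over $v$ to get
\[
 \EE\int\kappa_v^2\,\di\mu\le\int\frac{\EE\,\gamma_\tau(z-v)^2}{p_V(z)}\,\di z\le\int\sup_{u\in K}\gamma_\tau(z-u)\,\di z
 =\EE\exp\sup_{u\in K}\Big(\frac{u\cdot Z}\tau-\frac{|u|^2}{2\tau^2}\Big).
\]
The inequality of Tsirelson and Vitale \cite{Vitale} states that $\EE\exp\sup_u(G_u-\frac12\EE G_u^2)\le\exp\EE\sup_uG_u$ for a bounded centered Gaussian process $(G_u)$. Together with \eqref{eq:width}, it proves (c).
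\end{proof}

\subsection{Comparison of two scales}

Put $\ell=2\log N$ and $Q=\{x:|w_j\cdot x|\le\ell\text{ for all }j\}$. By \eqref{eq:tail}, the complement of $Q$ has measure at most $\e/N$, both for $\mu$ and for the standard Gaussian measure.

\begin{lemma}\label{lem:step}
Let $S\subset Q$ be a Borel set with $\beta=\mu(S)>0$ on which $D\le\bar D$. Let $\tilde X$ have law $\mu(\,\cdot\mid S)$, let $\xi$ be an independent uniform sign, and put $M(\tau)=\mmse(\xi\nabla f(\tilde X),\tau)$. Then, for $0<\tau\le\tau'\le1$,
\[
 M(\tau')\le C\ell^4\Big(M(\tau)+\tau^2+\frac{\tau'}\tau\,\frac{\bar D\|f\|}{\sqrt\beta}+\frac1N\Big).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: the coupling.} Let $v=\xi\nabla f(\tilde X)$, and take $\kappa_v$ and $\bar M$ from Lemma \ref{lem:coupling} at the scale $\tau'$. Let $U=\nabla f(\tilde X)+\tau\tilde Z$ with an independent standard Gaussian vector $\tilde Z$. For $x\in\R^N$ define
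\[
 \pi_U(x)=\frac{\gamma_\tau(U-\nabla f(x))}{\int_S\gamma_\tau(U-\nabla f)\,\di\mu},\qquad \rho_U=\mathbf 1_S\,\pi_U .
\]
Then $\rho_U\mu$ is the law of $\tilde X$ given $U$. The denominator is $\beta$ times the density of $U$, and so
\begin{equation}\label{eq:average}
 \EE\,\pi_U(x)=1/\beta\qquad\text{for every }x\in\R^N .
\end{equation}
Let $Y\sim\mu$ be independent of $(\tilde X,U,\xi)$. Let $X$ and $Y'$ be the images of $Y$ under the Brenier maps from $\mu$ to $\rho_U\mu$ and to $\kappa_v\mu$, respectively. The optimal plans depend measurably on $(U,v)$ by \cite[Corollary 5.22]{Villani}.

Given $U$, the points $X$ and $\tilde X$ are independent and have the same law. Hence $Z=(U-\nabla f(X))/\tau$ is standard Gaussian, and
\begin{equation}\label{eq:posterior}
 \EE|\nabla f(X)-\nabla f(\tilde X)|^2=2\mmse(\nabla f(\tilde X),\tau)\le2M(\tau).
\end{equation}
The inequality holds because revealing $\xi$ can only reduce the estimation error. Lemma \ref{lem:coupling} and $\EE[v\cdot Y]=0$ show that $Y'\sim\mu$ and
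\begin{equation}\label{eq:three}
 \EE[v\cdot(Y'-Y)]\ge\frac{\sqrt s}{2\tau'}\Big(\bar M-\frac4N\Big),\qquad
 \EE|Y'-Y|^2\le\frac{\bar M}{s\tau'^2},\qquad \EE\,\kappa_v(Y')\le\e^{1/\tau'} .
\end{equation}
Consider the event
\[
 G=\big\{Y,Y',Z\in Q,\quad \rho_U(X)\ge1/N,\quad \kappa_v(Y')\le N\e^{1/\tau'}\big\}.
\]
Each of the last two conditions fails with probability at most $1/N$. Thus $\Pr(G^c)\le C/N$.

\emph{Step 2: two points where $f$ is small.} Put
\[
 t=\frac{\tau}{2\ell^2\bar D},\qquad X_t=(1-t)X+tY,\qquad X_t'=(1-t)X+tY' .
\]
Suppose that $G$ occurs and that $x'$ lies on the segment $[X_t,X_t']$. Since $X\in S\subset Q$, we have $|w_j\cdot(x'-X)|\le2t\ell$ for all $j$. By \eqref{eq:D}, $\nabla f(x')-\nabla f(X)=\sum_jc_jw_j$ with $\sum_j|c_j|\le2t\ell\bar D=\tau/\ell$. As $Z\in Q$, it follows that
\begin{equation}\label{eq:stable}
 |\nabla f(x')-\nabla f(X)|\le\tau,\qquad |Z\cdot(\nabla f(x')-\nabla f(X))|\le\tau .
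\end{equation}
Consequently $\pi_U(x')\ge\e^{-3/2}\pi_U(X)=\e^{-3/2}\rho_U(X)$. We also have $t\ell\le1$ and $t\le\tau'$, so on $G$
\[
 \pi_U(X_t')\,\rho_U(X)^{t-1}\kappa_v(Y')^{-t}\ge\e^{-3/2}N^{-2t}\e^{-t/\tau'}\ge\e^{-7/2}.
\]
We apply Lemma \ref{lem:transport} conditionally on $(\tilde X,U,\xi)$, with $\rho_0=\rho_U$, $\rho_1=\kappa_v$ and $F=f^2\pi_U$. The same argument with $\rho_1=1$ applies to $X_t$. Taking expectations and using \eqref{eq:average}, we obtain
\begin{equation}\label{eq:small}
 \EE\big[\mathbf 1_G\big(f(X_t)^2+f(X_t')^2\big)\big]\le C\|f\|^2/\beta .
\end{equation}

\emph{Step 3: the difference quotient.} By the mean value theorem, there is $x'\in[X_t,X_t']$ with $f(X_t')-f(X_t)=t\nabla f(x')\cdot(Y'-Y)$. On $G$, \eqref{eq:stable} therefore gives
\[
 |v\cdot(Y'-Y)|\le\frac{|f(X_t)|+|f(X_t')|}t+\big(\tau+|\nabla f(X)-\nabla f(\tilde X)|\big)|Y'-Y| .
\]
On $G^c$ we use $|v|\le1$. The Cauchy--Schwarz inequality, \eqref{eq:posterior}, \eqref{eq:three} and \eqref{eq:small} now imply
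\[
 \frac{\sqrt s}{2\tau'}\Big(\bar M-\frac4N\Big)\le\frac{C\|f\|}{t\sqrt\beta}+C\big(\tau+M(\tau)^{1/2}+N^{-1/2}\big)\frac{\bar M^{1/2}}{\sqrt s\,\tau'} .
\]
Inserting $s=4c_0\ell^{-2}$ and the value of $t$, we arrive at
\[
 \bar M\le\frac4N+C\ell^3\frac{\tau'}\tau\frac{\bar D\|f\|}{\sqrt\beta}+C\ell^2\big(\tau+M(\tau)^{1/2}+N^{-1/2}\big)\bar M^{1/2}.
\]
Young's inequality absorbs the factor $\bar M^{1/2}$, and $M(\tau')\le\bar M$ completes the proof.
\end{proof}

\subsection{The estimate for ridge sums}

Iterating the last lemma over a bounded number of scales gives the main result of this section.

\begin{theorem}\label{thm:ridge}
For every $\eta>0$ there is a constant $C_\eta$, depending only on $\eta$, such that \eqref{eq:ridge} and \eqref{eq:D} imply
\[
 \|\nabla f\|^2\le C_\eta N^\eta\big(\|f\|\,\|D\|+N^{-1}\big).
\]
\end{theorem}
\begin{proof}
Fix an integer $J\ge2/\eta$. Since $|\nabla f|\le1$, we may assume that $N$ is large in terms of $J$. For integer powers $h\in[1/N,1]$ and $\bar D\in[1,2N)$ of $2$, consider
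\[
 S=\{x\in Q:\ h/2<|\nabla f(x)|\le h,\ \ \bar D/2<D(x)\le\bar D\}.
\]
There are at most $C\ell^2$ such sets. The complement of their union contributes at most $C/N$ to $\|\nabla f\|^2$.

Fix one of them with $\beta=\mu(S)>0$, and let $M$ be as in Lemma \ref{lem:step}. Put $R=N^{1/J}$ and $\tau_i=hR^{i-J}$ for $0\le i\le J$. Taking the observation itself as an estimator shows that $M(\tau_0)\le N\tau_0^2=h^2/N$.

To bound $M(\tau_J)=M(h)$ from below, we reveal $u=\nabla f(\tilde X)$ in addition to $\xi u+hZ$. The conditional mean of $\xi$ is then $\tanh(u\cdot(\xi u+hZ)/h^2)$. The argument of $\tanh$ has modulus at most $1+|Z_1|$, where $Z_1=u\cdot Z/|u|$ is standard normal. Therefore
\[
 M(\tau_J)\ge\frac{h^2}4\,\EE\cosh^{-2}(1+|Z_1|)=ch^2 .
\]
Write $L=C\ell^4\geq1$ for the factor in Lemma \ref{lem:step}. Applying that lemma $J$ times gives
\[
 ch^2\le\frac{L^J}Nh^2+h^2\sum_{i=1}^J\Big(\frac L{R^2}\Big)^i+JL^J\Big(\frac{R\bar D\|f\|}{\sqrt\beta}+\frac1N\Big).
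\]
For large $N$, the first two terms on the right add up to at most $ch^2/2$. We multiply by $\beta$ and use $\bar D\sqrt\beta\le2\|D\|$ to get
\[
 \int_S|\nabla f|^2\,\di\mu\le h^2\beta\le CJL^JR\big(\|f\|\,\|D\|+N^{-1}\big).
\]
It remains to sum over the sets $S$ and to note that $\ell^2JL^JR\le C_\eta N^\eta$.
\end{proof}

\section{Revisit of the interpolation inequality}\label{se_interp}

From now on $\Omega$ is an isotropic domain. The constants $C,c>0$ may depend on $k$ and on the exponent $\vartheta$, but never on $d$ or $\Omega$. For $1\le m\le k$ we set
\[
 \vartheta_1=\tfrac13,\qquad \vartheta_k=\tfrac12\quad(k\ge2),\qquad
 \vartheta_{k,m}=\prod_{j=0}^{m-1}\vartheta_{k-j}=\begin{cases}2^{-m},&m<k,\\ 2^{1-k}/3,&m=k.\end{cases}
\]

\subsection{A dimension-free inequality}

Sampling reduces a network to a number of ridges that depends only on the accuracy. This makes the factor $N^\eta$ in Theorem \ref{thm:ridge} independent of $d$.

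\begin{lemma}\label{lem:gradient}
Let $0<\vartheta<\vartheta_k$ and $0<\delta\le1$. If $[f]_k<1$ and $\|f\|\le\delta$, then $\|\nabla f\|\le C\delta^\vartheta$.
\end{lemma}
\begin{proof}
Let $\psi_b(z)=\sigma_k(z+b)-\sigma_k(b)-\sigma_k'(b)z$, where $\sigma_1'=\mathbf 1_{(0,\infty)}$. On $\Omega$ we can write
\[
 f(x)=b_0+w_0\cdot x+\int_{\Theta_k}\psi_b(w\cdot x)\,\di\nu(w,b),\qquad\|\nu\|_{\mathcal M}\le1 .
\]
For the biases allowed in $\Theta_k$ we have $|\psi_b^{(i)}(z)|\le C(1+|z|)^k$ almost everywhere, for $0\le i\le\min\{k,2\}$. By \eqref{eq:tail}, the functions $\psi_b(w\cdot x)$ have $H^1$ norm at most $C$. Isotropy then gives $|w_0|\le\|b_0+w_0\cdot x\|\le C$. In particular $\|\nabla f\|\le C$, so we may assume that $\delta\le1/4$.

Put $N=\lceil\delta^{-2}\rceil+1$. Maurey's argument in $H^1$ provides
\[
 g(x)=b_0+w_0\cdot x+\sum_{j=1}^{N-1}c_j\psi_{b_j}(w_j\cdot x),\qquad\sum_j|c_j|\le1,\qquad\|f-g\|_{H^1}\le C\delta .
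\]
We regard the affine part as the $N$th ridge function, with $q_N=0$.

Let $k\ge2$ and $\Lambda=4\log(1/\delta)$. Replace each $\psi_{b_j}$ by the $C^1$ function that agrees with it on $[-\Lambda,\Lambda]$ and is affine on both sides of this interval. Call the resulting sum $\tilde g$. The Cauchy--Schwarz inequality and \eqref{eq:tail} give $\|g-\tilde g\|_{H^1}\le C\delta$. The new profiles have first and second derivatives bounded by $C\Lambda^k$. Thus $\tilde g/(C\Lambda^k)$ satisfies \eqref{eq:ridge} and \eqref{eq:D} with $D\le2$. Since $\|\tilde g\|\le C\delta$, Theorem \ref{thm:ridge} yields
\[
 \|\nabla\tilde g\|^2\le CC_\eta\Lambda^{2k}\delta^{1-2\eta}.
\]
A sufficiently small $\eta$ proves the claim.

Let $k=1$. By homogeneity we can rewrite $g$ as an affine function of slope at most $C$ plus $\sum_jc_j\sigma_1(w_j\cdot x+b_j)$, now with $|w_j|=1$ and still with $\sum_j|c_j|\le1$. Put $h=\delta^{2/3}$. We define $\tilde g$ by replacing $\sigma_1$ with the $C^1$ function $\chi$ that equals $(z+h)^2/(4h)$ on $[-h,h]$ and $\sigma_1$ elsewhere. The density of $w_j\cdot x$ is at most $1$, so
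\[
 \|g-\tilde g\|\le Ch^{3/2}=C\delta,\qquad\|\nabla g-\nabla\tilde g\|\le Ch^{1/2}=C\delta^{1/3}.
\]
Moreover,
\[
 |\chi'(z')-\chi'(z)|\le\frac{3|z'-z|}{h+|z|}.
\]
For $|z|\le2h$ this follows from $|\chi''|\le1/(2h)$. For $|z|>2h$ the left-hand side is at most $1$, and it vanishes unless $|z'-z|\ge|z|-h\ge(|z|+h)/3$. Hence $\tilde g/C$ satisfies \eqref{eq:ridge} and \eqref{eq:D} with
\[
 D(x)=1+\sum_j\frac{3|c_j|}{h+|w_j\cdot x+b_j|}\le1+\frac3h\le N,\qquad\|D\|\le Ch^{-1/2}.
\]
Theorem \ref{thm:ridge} gives $\|\nabla\tilde g\|^2\le CC_\eta\delta^{2/3-2\eta}$, and we again choose $\eta$ small.
\end{proof}

\begin{theorem}\label{thm:interp}
Let $1\le m\le k$ and $0<\vartheta<\vartheta_{k,m}$. There is a constant $C=C(k,\vartheta)$ such that, on every isotropic domain of every dimension, all $f$ with $[f]_k<\infty$ satisfy
\[
 \|f\|_{H^m}\le C\big(\|f\|^\vartheta[f]_k^{1-\vartheta}+\|f\|\big).
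\]
\end{theorem}
\begin{proof}
After dividing $f$ by a number slightly larger than $\max\{\|f\|,[f]_k\}$, it suffices to prove $\|f\|_{H^m}\le C\|f\|^\vartheta$ when $\|f\|\le1$ and $[f]_k<1$. For $m=1$ this follows from Lemma \ref{lem:gradient}. Thus the theorem holds for $m=1$ and every $k$.

For general $m$, let $f-f_\nu$ be affine, with $\supp\nu\subset\Theta_k$ and $\|\nu\|_{\mathcal M}\le1$. Let $|\alpha|=j<k$. Differentiating under the integral and using $\Theta_k\subset\Theta_{k-j}$, we find
\[
 [\partial^\alpha f]_{k-j}\le Cn_\alpha,\qquad n_\alpha:=\int|w^\alpha|\,\di|\nu|,\qquad\sum_{|\alpha|=j}n_\alpha^2\le\int|w|^{2j}\,\di|\nu|\le1 .
\]
The case $m=1$ gives $\|\nabla\partial^\alpha f\|\le C(\|\partial^\alpha f\|^{\vartheta'}n_\alpha^{1-\vartheta'}+\|\partial^\alpha f\|)$ for any $0<\vartheta'<\vartheta_{k-j}$. Put $I_j^2=\sum_{|\alpha|=j}\|\partial^\alpha f\|^2$. Squaring, summing over $\alpha$ and applying H\"older's inequality, we get $I_{j+1}\le C(I_j^{\vartheta'}+I_j)$. The theorem follows by induction from $I_0=\|f\|\le1$.
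\end{proof}

\subsection{Extremal examples}

The exponent $1/3$ is already forced by functions of one variable. The other obstructions come from the Euclidean ball, whose volume concentrates near the boundary; compare \cite[Example 3]{GM22}.

\begin{lemma}\label{lem:examples}
\begin{enumerate}[label=\textup{(\alph*)}]
 \item Let $k=1$, $\Omega=(-\sqrt3,\sqrt3)^2$ and $0<h\le1$. The function
 \[
  f_h(x)=\sigma_1(x_1+h)-2\sigma_1(x_1)+\sigma_1(x_1-h)
 \]
 satisfies $\|f_h\|\le h^{3/2}$ and $\|\nabla f_h\|^2=h/\sqrt3$. Its three network (semi)norms are at most $6$.
 \item The ball $\Omega=\{|x|<\sqrt{d+2}\}$ is isotropic. On it, $u_d(x)=d+2-|x|^2$ satisfies
 \[
  \|u_d\|\le3,\qquad\|\nabla u_d\|=2\sqrt d,\qquad\|u_d\|_{H^k}\le4\sqrt d\quad(k\ge1).
 \]
 For $k\ge2$ it also satisfies
 \[
  \|u_d\|_{B_1^k}\le Cd,\qquad\|u_d\|_{\PP_k}\le Cd^{2-k/2},\qquad|u_d|_{\F_{k+1}}=0 .
 \]
\end{enumerate}
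\end{lemma}
\begin{proof}
Part (a) is a direct computation with $f_h=(h-|x_1|)_+$.

In (b), put $R=R_\Omega=\sqrt{d+2}$. Polar coordinates give $\int|x|^{2i}\,\di\mu=R^{2i}d/(d+2i)$. This proves isotropy and $\|\nabla u_d\|^2=4d$, and it shows that $\|u_d\|^2=8(d+2)/(d+4)<8$. The second derivatives contribute $4d$ to the squared Sobolev norm, and the higher ones vanish.

Now let $k\ge2$. Then $|u_d|_{\F_{k+1}}=0$ by definition. The $k+1$ polynomials
\[
 (z+b)^k=\sigma_k(z+b)+(-1)^k\sigma_k(-z-b),\qquad b\in\{0,\tfrac1k,\dots,1\},
\]
span all polynomials of degree at most $k$, and in particular $1$ and $z^2$. Substituting $z=x_i$ shows that $1$ and $x_i^2$ have extended Barron norm at most $C$. Substituting $z=x_i/R$ and using $\sigma_k(\pm(x_i/R+b))=R^{-k}\sigma_k(\pm(x_i+Rb))$ shows that $\|1\|_{\PP_k}\le CR^{-k}$ and $\|x_i^2\|_{\PP_k}\le CR^{2-k}$. Summing over $i$ gives the two remaining bounds.
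\end{proof}

\section{Regularization and optimal error bounds}\label{se_error}

Throughout this section $0<\delta\le1$, and the data satisfy \eqref{eq:noise} on an arbitrary isotropic domain. The comparison of Tikhonov functionals follows \cite{LLMP,LL}, with Theorem \ref{thm:interp} in place of Sobolev interpolation.

\subsection{The extended Barron norm penalty}

For networks of the form \eqref{eq:network}, we use the functional of \cite{LLMP},
\begin{equation}\label{eq:tikBarron}
 \|g-f^\delta\|^2+\lambda\Big(\frac1n\sum_{i=1}^n|a_i|\big(\|w_i\|_1+|b_i|\big)^k\Big)^2 .
\end{equation}

\begin{theorem}\label{thm:Barron}
Let $\|f\|_{B_1^k}\le1$ and $\sqrt\lambda=\delta+n^{-1/2}$. Then \eqref{eq:tikBarron} has a minimizer. Every minimizer $f_{n,\lambda}^\delta$ satisfies
\[
 \|f-f_{n,\lambda}^\delta\|_{H^m}\le C(k,\vartheta)\,(\delta+n^{-1/2})^\vartheta,\qquad1\le m\le k,\quad0<\vartheta<\vartheta_{k,m}.
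\]
\end{theorem}
\begin{proof}
By homogeneity we may impose $\|w_i\|_1+|b_i|=1$. The functional is then continuous and has compact sublevel sets, so a minimizer exists.

By \eqref{eq:tail}, neurons with $\|w\|_1+|b|\le1$ have $L^2$ norm at most $C$. Maurey's argument gives a network made of such neurons, with $|a_i|\le2$, at distance at most $Cn^{-1/2}$ from $f$. The minimum of \eqref{eq:tikBarron} is therefore at most $(\delta+Cn^{-1/2})^2+4\lambda\le C\lambda$. It follows that $\|f-f_{n,\lambda}^\delta\|\le C\sqrt\lambda$ and $\|f-f_{n,\lambda}^\delta\|_{B_1^k}\le C$. We conclude by \eqref{eq:compare} and Theorem \ref{thm:interp}.
\end{proof}

\subsection{The variation norm and Radon-BV seminorm penalties}

For these penalties we leave the width unrestricted and admit approximate minimizers of \eqref{eq:tik}.

\begin{theorem}\label{thm:variation}
Let $\Pen=\|\cdot\|_{\PP_k}$ with $k\le2$, or $\Pen=|\cdot|_{\F_{k+1}}$ with $k=1$. Assume that $\Pen(f)\le1$ and choose $\lambda=\delta^2$. If $\mathcal J_\lambda(g)\le\inf\mathcal J_\lambda+\delta^2$, then
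\[
 \|f-g\|_{H^m}\le C(k,\vartheta)\,\delta^\vartheta,\qquad1\le m\le k,\quad0<\vartheta<\vartheta_{k,m}.
\]
\end{theorem}
\begin{proof}
We have $\mathcal J_\lambda(g)\le\mathcal J_\lambda(f)+\delta^2\le3\delta^2$. Hence $\|f-g\|\le3\delta$ and $\Pen(f-g)\le3$. Again \eqref{eq:compare} and Theorem \ref{thm:interp} apply.
\end{proof}

\subsection{Optimality}

For a penalty $\Pen$, define the uniform optimal error by
\[
 \Err_\Pen(\delta)=\sup_\Omega\ \inf_{\mathcal A}\ \sup\big\{\|f-\mathcal A(f^\delta)\|_{H^1}:\ \Pen(f)\le1,\ \|f-f^\delta\|\le\delta\big\}.
\]
Here $\Omega$ ranges over the isotropic domains of all dimensions. The method $\mathcal A:L^2(\Omega)\to H^1(\Omega)$ is an arbitrary map, which may depend on $\Omega$ and $\delta$. The following theorem establishes the table in Section \ref{se_intro}.

\begin{theorem}\label{thm:main}
Let $0<\delta\le1$.
\begin{enumerate}[label=\textup{(\alph*)}]
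 \item Let $\Pen$ be the extended Barron norm with $k\ge1$, the variation norm with $k\le2$, or the Radon-BV seminorm with $k=1$. Then
 \[
  c(k)\,\delta^{\vartheta_k}\le\Err_\Pen(\delta)\le C(k,\vartheta)\,\delta^\vartheta\qquad\text{for every }0<\vartheta<\vartheta_k,
 \]
 where $\vartheta_1=1/3$ and $\vartheta_k=1/2$ for $k\ge2$.
 \item If $\Pen$ is the variation norm with $k\ge3$, or the $H^k$ norm with $k\ge1$, then $\Err_\Pen(\delta)\ge c(k)>0$.
 \item If $\Pen$ is the Radon-BV seminorm with $k\ge2$, then $\Err_\Pen(\delta)=\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds are Theorem \ref{thm:Barron}, with $n\ge\delta^{-2}$, and Theorem \ref{thm:variation}.

If $\Pen(f)\le1$ and $\|f\|\le\delta$, then both $f$ and $-f$ are consistent with the data $f^\delta=0$. Hence $\Err_\Pen(\delta)\ge\|\nabla f\|$. We apply this to the functions of Lemma \ref{lem:examples}, with a small constant $c=c(k)$.

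In (a) with $k=1$, we take $f=f_h/6$ and $h=\delta^{2/3}$. In (a) with $k\ge2$, we take $f=cu_d/d$ and $d=\lceil2/\delta\rceil$, so that $\|\nabla f\|=2cd^{-1/2}\ge c\delta^{1/2}$. In (b), we take $f=cu_d/\sqrt d$ with $d\ge\delta^{-2}$, so that $\|\nabla f\|=2c$. In (c), we take $f=\delta u_d/3$ and let $d\to\infty$.
\end{proof}

\subsection{Discussion of the error bounds}

\begin{enumerate}
 \item The penalties differ in how much they charge for polynomials of low degree. The variation norm admits biases of size $R_\Omega$ at no extra cost, which makes $|x|^2$ too cheap once $k\ge3$. The Radon-BV seminorm does not charge for $|x|^2$ once $k\ge2$. The extended Barron norm penalizes the bias, and it is the only one of the three that works for every $k$.

 \item On a fixed domain, Sobolev interpolation gives the $H^1$ exponent $(k-1)/k$, as in \eqref{eq:LL}. Theorem \ref{thm:main} shows that for $k\ge3$ the constant in such a bound cannot be uniform over isotropic domains. The uniform exponent saturates at $1/2$, however large $k$ is.

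 \item The map $x\mapsto\sqrt{12}\,(x-(\frac12,\dots,\frac12))$ makes $(0,1)^d$ isotropic. It changes the extended Barron norm and the norms $H^m$, $m\le k$, by factors that depend only on $k$. Thus Theorem \ref{thm:Barron} also applies in the setting of \cite{LL}. This includes the case $m=k$, in which \eqref{eq:LL} gives no convergence.

 \item Theorem \ref{thm:interp} has a consequence for polynomials. Let $P(x)=x\cdot Ax+w\cdot x+b$ with $A$ symmetric. The spectral decomposition of $A$ gives $[P]_2\le2\sqrt d\,\|A\|_{\mathrm{HS}}\le\sqrt d\,\|\nabla P\|$. Taking $\vartheta$ close to $1/2$, we obtain the Markov-type inequality
 \[
  \|\nabla P\|\le C_\eta\,d^{1/2+\eta}\|P\|,\qquad\eta>0,
 \]
 on every isotropic domain. In particular, $\operatorname{Var}_\mu(P)\ge c_\eta d^{-1-2\eta}\|A\|_{\mathrm{HS}}^2$. The polynomial $u_d$ shows that both powers of $d$ are optimal up to $\eta$. The minimal variance of quadratics was determined in \cite{GM26} for measures invariant under coordinate permutations and reflections. No symmetry is assumed here.
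\end{enumerate}

\section{Conclusion}\label{se_conclusion}

We have determined which of the three network penalties permit numerical differentiation uniformly over all isotropic convex domains. In each case we have found the optimal H\"older exponent for the gradient. Tikhonov regularization achieves every smaller exponent, with a parameter choice that involves neither the domain nor its dimension. No Sobolev norm $H^k$ has this property.

Two questions remain open. First, the iteration in Theorem \ref{thm:ridge} loses a factor $\delta^{-o(1)}$, and we do not know whether the endpoint exponents $1/3$ and $1/2$ are attained. Second, for $m\ge2$ the exponents $\vartheta_{k,m}$ come from repeated use of the gradient estimate, and we do not claim that they are optimal.

\end{document}
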